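# Exact Regret Exponents for Streaming LLMs with Few Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider serving queries from a growing pool of $N$ large language models (LLMs) can keep only $M$ of them deployed, must respect their rate limits, and wants to redeploy rarely. Li and Li (2025) formalized this problem and gave a regret bound of $\tilde O(T^{2/3})$ over $T$ queries, using $T^{1/3}$ equally spaced deployments. We determine how far this can be improved when the provider chooses when to deploy. For a common throughput limit and a slack budget, we find the minimax regret exponent for every pool size, cap, limit, number of late releases and number of deployments. The exponent drops through $1, 2/3, 4/7, 8/15,\dots$ at explicit integer thresholds. If $s$ models are needed to carry the traffic, every drop after the second costs exactly $\lfloor (N-s)/(M-s+1)\rfloor$ deployments. The price is therefore set by the number of spare slots. With budgets and arbitrary limits, regret $\tilde O(\sqrt T)$ takes between $(N-M-o(1))\log_2\ln T$ and $(N+o(1))\log_2\ln T$ deployments in the worst case.

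## 1 Introduction

An LLM service makes decisions at two speeds. It routes each query to a deployed model, which is cheap. It occasionally replaces the deployed set, which is disruptive. Li and Li (2025) model this with $T$ queries, $N$ models released over time, a concurrency cap $M$, throughput limits and a cost budget. For their algorithm `StageRoute`, run with $K$ stages of equal length, they state the regret bound
$$\tilde O\big(\sqrt{MKT}+NT/(MK)\big).$$
They recommend $K\approx T^{1/3}$ and $M\approx N^{2/3}$, which gives $\tilde O(N^{1/3}T^{2/3})$, and they pair this with an $\Omega(T^{2/3})$ lower bound.

Their hard instance introduces new reward distributions in each of about $T^{1/3}$ batches, and it applies even when every model is always deployed. It does not constrain a pool of fixed size, and it does not measure the cost of the cap, the rate limits or the number of deployments. We ask: **what is the least regret that $K$ well-timed deployments can achieve?**

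With one slot and no late releases, this is the switching-constrained bandit solved by Simchi-Levi and Xu (2023). Deployment adds three effects. Models deployed together can be compared without redeploying. Rate limits force good models to occupy slots that could have been used for comparisons. Finally, a release can interrupt a comparison, leaving models that are known to very different accuracies.

Our contributions are as follows.

- **Exact thresholds.** We give integers $K_q$ in closed form such that the minimax regret is $\tilde\Theta(T^{1/(2-2^{-q})})$ whenever $K_q\le K<K_{q+1}$ (Corollary 1). In particular, $T^{2/3}$ is the optimal rate on a range of $K$ that does not depend on $T$.
- **Lower bound.** With one deployment fewer than $K_q$, every policy loses a polynomial factor in $T$, even if it knows the release dates (Theorem 3). For large static pools, the bound is also tight in $N$ away from the thresholds.
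- **Algorithm.** `TrialRoute` meets every threshold exactly, whatever the release dates (Theorem 1).
- **Budgets and arbitrary limits.** In this general model, we determine the leading constant in the number of deployments needed for $\tilde O(\sqrt T)$ regret, up to a factor $N/(N-M)$ (Corollary 2).

**Table 1.** Deployments needed for each further drop of the regret exponent.

| Setting | Cap | Rate limits | Late releases | Deployments per drop | Source |
|---|---|---|---|---|---|
| Limited switches | $1$ | no | no | $N-1$ | Simchi-Levi and Xu (2023) |
| Capped deployment | $M$ | no | yes | $\lfloor (N-1)/M\rfloor$ | This paper |
| Capped, rate-limited deployment | $M$ | yes | yes | $\lfloor (N-s)/(M-s+1)\rfloor$ | This paper |

Appendix A discusses earlier work and the ideas we take from it.

## 2 System Model

**Queries and releases.** One query arrives in each round $t=1,\dots,T$. Of the $N$ models, $N_0$ are available from the start. The other $A=N-N_0$ are released at times fixed in advance but hidden from the policy. Let $\mathcal M_t$ be the pool in round $t$. Model $m$ returns independent rewards in $[0,1]$ from a fixed distribution with unknown mean $\mu_m$.

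**Deployments.** At the start of any round, the policy may deploy a new set of at most $M$ available models, where $M<N$. The rounds from one deployment to the next form a *stage*. The policy may randomize, but it makes at most $K$ deployments on every sample path, counting the first.

**Throughput.** Model $m$ has a known limit $\alpha_m\in(0,1]$. In round $t$, the policy chooses a distribution $p_t$ on the deployed set with $p_t(m)\le\alpha_m$. It draws $m_t\sim p_t$ and observes only that model's reward. The *capacity* of a set $S$ is $\alpha(S)=\sum_{m\in S}\alpha_m$.

**Assumption 1 (Capacity).** Let $s$ be the least integer such that every set of $s$ models has capacity at least $1$. Then $s\le\min(M,N_0)$.

We write
$$g=M-s+1,\qquad \beta=\min\Big\{\min_m\alpha_m,\ \min_{S:\,\alpha(S)<1}\big(1-\alpha(S)\big)\Big\}.$$
There are $g-1$ spare slots. For a common limit $\alpha$, we have $s=\lceil1/\alpha\rceil$ and $\beta=1-(s-1)\alpha$.

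**Regret.** Let $V(S)$ be the largest value of $\langle\mu,p\rangle$ over distributions $p$ on $S$ that obey the limits and use at most $M$ models. The regret is
$$\mathbb E\sum_{t=1}^T\big(V(\mathcal M_t)-\langle\mu,p_t\rangle\big).$$
Every summand is nonnegative. Let $R^*(K,T)$ be the minimax regret, where the worst case is over reward distributions and release times.

**The general model.** Li and Li also give each model independent, identically distributed costs, which we scale to $[0,1]$, and impose an average budget $b$. In the *general model*, the mixes defining $V$ must have mean cost at most $b$. We then drop Assumption 1, require only that the initial pool admit a feasible mix, and bound the expected spending above $bT$ along with the regret. Setting every cost to $b$ recovers the model above.

**Differences from Li and Li.** Our policy chooses the deployment times, and our benchmark uses each model from its release. Their benchmark freezes the pool during a stage, so it is never larger than ours, and the two agree when $A=0$. The freedom of timing matters. On a calendar fixed in advance, one strong model released just after the longest stage begins costs order $T/K$.

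## 3 `TrialRoute`: Triggered Deployment and Routing

The algorithm takes an integer $q\ge1$. Define
$$e_q=\frac1{2-2^{-q}},\qquad 
u(x)=\begin{cases}\lceil (N_0-x)/M\rceil,&N_0>M,\\ 0,&N_0\le M.\end{cases}$$

**Levels.** Let $\varrho=(T/N)^{e_q}$ and $n_j=\lceil\varrho^{\,2-2^{1-j}}\rceil$ for $1\le j\le q+1$. The *level* of a model is the largest $j\le q$ for which it has at least $n_j$ samples, or $0$ if there is none.

At level $j\ge1$, the estimate $\hat\mu_m$ is the mean of the first $n_j$ samples, and the radius is $\epsilon_j=\min\{1,\sqrt{\ln T/n_j}\}$. At level $0$, set $\hat\mu_m=0$ and $\epsilon_0=1$. The bounds $\mu_m^U$ and $\mu_m^L$ are the estimate plus and minus the radius.

**Candidates.** The initial models are *admitted* at once. Late models wait and are admitted one at a time. A *candidate* is an admitted model that has not been eliminated.

A candidate $m$ is eliminated if the candidates $i$ with $\mu_i^L>\mu_m^U$ have total capacity at least $1$. The candidates therefore always have capacity at least $1$, and a model of level $0$ is never eliminated.

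**Deployment phase.** Each new stage follows the first applicable rule. Put $u=u(g-1)$ if $q=1$, and $u=u(g)$ otherwise.

1. *Warm-up.* In each of the first $u$ stages, deploy $M$ initial models, as many as possible of level $0$. The stage ends when they all have positive level.
2. *Small hold.* If there are at most $M$ candidates, deploy them all.
3. *Large hold.* If fewer than $g$ candidates have level below $q$, deploy them. Also deploy, as *anchors*, the $s$ other candidates with the highest estimates. This stage has *rank* $q$.
4. *Trial.* Deploy as *challengers* the $g$ candidates of lowest level. Also deploy, as *anchors*, the $s-1$ other candidates with the highest estimates. The *rank* of the trial is the lowest level, at this moment, of a candidate that is not a challenger. The trial is *completed*, and ends, when all its challengers are eliminated or all deployed candidates have level above its rank.

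An admission ends any stage, and holds end in no other way. Ties are broken arbitrarily.

**Routing phase.** Let $\ell_t$ be the lowest level of a candidate in round $t$. If $\ell_t<q$, some candidate of that level is deployed. This is immediate for rules 1–3. In a running trial of rank $j$, it holds because undeployed candidates have level at least $j$ and some deployed candidate has level at most $j$.

Call one such candidate the *probe*. If $\ell_t=q$, there is no probe. Over distributions on the deployed set, solve
$$p_t\in\arg\max\big\{\langle\mu^L,p\rangle:\ p(m)\le\alpha_m\text{ for all }m,\ \ p(\text{probe})\ge\beta\big\}.\tag{1}$$
This is feasible because every deployed set has capacity at least $1$.

> **Algorithm 1: `TrialRoute`.** In each round:
> 1. Update the levels. Eliminate candidates one at a time while the elimination rule applies.
> 2. If no candidate has level $0$ and a released model is waiting, admit one and end the current stage.
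> 3. If no stage is running, start one by rules 1–4.
> 4. Route the query by (1) and record the reward.

## 4 Theoretical Results

Let $w=\lfloor (N-s)/g\rfloor$, which is at least $1$. The thresholds are $K_0=1$,
$$K_1=1+u(g-1)+A\,\big(1+\mathbf 1\{g=1\}\big),$$
$$K_q=1+u(g)+A+(q-2)\,w+\Big\lfloor\frac{N-s+1}{g}\Big\rfloor\qquad(q\ge2).$$
Throughout, $T\ge\max(N,3)$.

### 4.1 Upper Bound

**Theorem 1.** Under Assumption 1, `TrialRoute` makes at most $K_q$ deployments and has regret at most
$$17\,\beta^{-1}(q+1)\,N^{1-e_q}\,T^{e_q}\sqrt{\ln T}.$$

**Proof ideas.** As long as one challenger survives, the deployed set contains a nearly optimal mix. A single trial can therefore continue across several levels. Each completed trial moves $g$ models past its rank for good. This gives a count for each rank that does not depend on how releases interleave with trials.

With more deployments, standard lazy optimism covers the general model.

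**Theorem 2.** In the general model, for every $q\ge1$, some policy makes at most $1+A+qN$ deployments and has both regret and expected overspending at most
$$6(q+1)\,N^{1-e_q}\,T^{e_q}\sqrt{\ln T}.$$

For $q=1$, this is the rate $\tilde O(N^{1/3}T^{2/3})$ of Li and Li, with at most $2N$ deployments and any cap. Appendix B proves both theorems.

### 4.2 Lower Bound

**Theorem 3.** Suppose Assumption 1 holds with a common limit $\alpha$, and let $q\ge1$. The following bounds hold even if the policy is told the release dates.

(a) If $K<K_q$, then
$$R^*(K,T)\ \ge\ \frac{\beta}{2^{8N+2}q^2}\left\lfloor\frac{(4^{-q}T)^{e_{q-1}}}{2A+2}\right\rfloor .$$

(b) For every $\delta\in(0,1)$, there are $c>0$ and $N_1$, depending only on $\delta,q,M,\alpha$, with the following property. If $A=0$, $N\ge N_1$, $T\ge4^{q+1}N$ and $K\le K_q-\delta N$, then
$$R^*(K,T)\ge c\,N^{1-e_{q-1}}\,T^{e_{q-1}}.$$

**Proof ideas.** For $q\ge2$, we make $s-1$ models from the policy's likeliest first deployment clearly best, and we tie all the others. The best models must almost always be deployed, which leaves $g$ slots. At each time scale, every tied model must pass through these slots, because it might be slightly better than the rest. Each release forces one more deployment. Appendix C gives the proof.

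**Corollary 1 (Exact exponents).** Fix $N,N_0,M,K$ and a common limit $\alpha$ satisfying Assumption 1. If $K_q\le K<K_{q+1}$, where $q\ge0$, then as $T\to\infty$,
$$R^*(K,T)=\Omega(T^{e_q})\qquad\text{and}\qquad R^*(K,T)=O\big(T^{e_q}\sqrt{\ln T}\big).$$

This follows from Theorems 1 and 3(a), with the trivial upper bound $T$ when $q=0$. Every $K\ge1$ lies in such a range. For $M=1$ and $A=0$, we get $K_q=q(N-1)+2$ for $q\ge1$. These are the thresholds of Simchi-Levi and Xu, who count $K-1$ switches.

**Corollary 2 (Square-root regret).** Fix $N,N_0,M$. Consider the number of deployments needed for regret $\sqrt T\,(\ln T)^{O(1)}$.

(a) For a common limit satisfying Assumption 1, it is $(w+o(1))\log_2\ln T$.

(b) In the general model with $N_0\ge M$, with overspending of the same order as the regret, its worst-case value lies between $(N-M-o(1))\log_2\ln T$ and $(N+o(1))\log_2\ln T$.

**Discussion.** A large cap saves deployments to the extent that it leaves spare slots. With $N=100$ and $M=32$, each further drop costs $3$ deployments if $s=1$. It costs $34$ if $s=31$, and $68$ if $s=32$. Table 2 evaluates the thresholds at the pool sizes and default cap of the RouterBench experiment of Li and Li.

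**Table 2.** Least number of deployments for each asymptotic rate, with $N=11$ and $N_0=M=5$.

| Limit $\alpha$ | Spare slots | $T^{2/3}$ | $T^{4/7}$ | $T^{8/15}$ | $T^{16/31}$ |
|---|---|---|---|---|---|
| 1 | 4 | 7 | 9 | 11 | 13 |
| 0.4 | 2 | 7 | 10 | 12 | 14 |
| 0.25 | 1 | 7 | 11 | 14 | 17 |
| 0.2 | 0 | 13 | 14 | 20 | 26 |

## 5 Conclusion

For a pool of fixed size, $T^{2/3}$ is the first sublinear step in a sequence of rates that descends to $\sqrt T$. We located every step under a concurrency cap, a common rate limit and streaming releases. Two questions remain open. With a binding budget or arbitrary limits, our bounds do not give the exact thresholds. We also have not determined the dependence of the regret on $N$ when $K$ is just below a threshold or when there are many late releases.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
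- A. Agarwal, S. Khanna and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. ICML, 2020.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- Y. He, Z. Ye and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA, 2025.
- R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both. arXiv:2603.13742, 2026.
- Y. Huang, Q. Liu and J. Xu. Online LLM selection via constrained bandits with time-varying demand. arXiv:2606.17489, 2026.
- C. H. Lee and P. Wong. Drift-aware LLM routing with sparse contexts and shared budgets. arXiv:2609.00662, 2026.
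- S. Li and J. Li. Near-optimal online deployment and routing for streaming LLMs. arXiv:2506.17254, 2025.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- M. Shi, X. Lin and L. Jiao. Power-of-2-arms for bandit learning with switching costs. MobiHoc, 2022.
- D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. Management Science, 2023.
- D. Simchi-Levi, Y. Xu and J. Zhao. Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067, 2019.
- A. Taberner-Miller. ParetoBandit: Budget-paced adaptive routing for non-stationary LLM serving. arXiv:2604.00136, 2026.

## Appendix A: Related Work

### A.1 LLM Routing

The combination of streaming releases, a concurrency cap and throughput limits is due to Li and Li (2025). Later work on online routing treats time-varying demand (Huang, Liu and Xu, 2026), budget pacing with model onboarding (Taberner-Miller, 2026), and drifting quality (Lee and Wong, 2026). To our knowledge, none of it determines how many changes of the deployed set a given regret requires.

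### A.2 Multi-armed Bandits

The exponents $e_q$ and the sample grid are classical. They come from bandits with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019).

The closest work is Simchi-Levi and Xu (2023), extended to resource constraints by Simchi-Levi, Xu and Zhao (2019). Both concern one active arm at a time and a static pool. We take three ideas from the former: letting a stage straddle two accuracy levels, forcing repeated coverage of all arms, and penalizing the final choice. Our contributions are the thresholds under a cap, rate limits and releases, the challenger rule with its counting argument, and the lower-bound construction that ties up $s-1$ slots.

Multi-pass streaming bandits also keep few arms at once (Agarwal et al., 2022; He et al., 2025). They count passes, and replacing a stored arm is free. Huang, Lyu, Zhu and Huang (2026) jointly limit batches and bits of memory. Shi et al. (2022) charge for changing a working set under adversarial losses.

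Theorem 2 combines known tools: the optimistic program of Agrawal and Devanur (2014), in the form used by `StageRoute`, and rare updates (Abbasi-Yadkori et al., 2011; Dong et al., 2020).

## Appendix B: Technical Analysis

### B.1 Concentration

Give each model an independent reward sequence, whose $i$th entry is returned at its $i$th use. Let $\mathcal E$ be the event that, for every model and every $1\le j\le q$, the mean of the first $n_j$ entries is within $\epsilon_j$ of $\mu_m$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2Nq/T^2$.

The definition of the grid gives
$$Nn_{q+1}\ge T,\qquad n_{\ell+1}\,\epsilon_\ell\le2\varrho\sqrt{\ln T}\quad(0\le\ell\le q).\tag{2}$$

### B.2 Number of Deployments

**Lemma 1.** On every sample path, `TrialRoute` has at most $K_q$ stages.

*Proof.* Every stage except the last is a warm-up, is ended by an admission, or is a completed trial. The number of stages is thus at most $1+u+A$ plus the number of completed trials.

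If $N_0>M$, the warm-up leaves at most $g$ candidates of level $0$, and at most $g-1$ when $q=1$. If $N_0\le M$, the first stage is a hold that lasts until the first admission. Just after any admission, exactly one candidate has level $0$. Hence every trial has rank at least $1$.

Suppose $q=1$. A trial needs $g$ candidates of level $0$, so $g=1$ and its challenger is a late model. After completion, this model is no longer a candidate of level $0$. There are therefore at most $A\,\mathbf 1\{g=1\}$ completed trials, which gives $K_1$.

Now let $q\ge2$, and fix $1\le j\le q-1$. Call a model *done* if it is eliminated or has level above $j$. A done model stays done. Consider the completed trials of rank $j$, including those of rank $q$ when $j=q-1$. Let $C_1,\dots,C_n$ be their challenger sets in time order, and assume $n\ge1$.

Challengers start at a level that is at most the rank and below $q$. So no member of $C_i$ is done when its trial starts, and all are done when it ends. The sets $C_i$ are therefore disjoint.

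*Case 1: each of the first $n-1$ trials ended with all its challengers eliminated.* The last trial started with more than $M$ candidates. Hence $(n-1)g+M+1\le N$, that is, $ng+s\le N$.

*Case 2: otherwise.* Let $i<n$ be the first trial that ended with a surviving challenger, and let $B$ be its anchor set. It ended by the second completion condition, so all of $B$ was then done. The set $B$ is disjoint from

- $C_1,\dots,C_{i-1}$, which were eliminated before $B$ was chosen;
- $C_i$, by construction;
- $C_{i+1},\dots,C_n$, whose members were not done when chosen.

Thus $ng+s-1\le N$. If $j\le q-2$, the last trial has rank $j$, so at its start some candidate outside $C_n$ has level $j$. This candidate is not done, so it lies in neither $B$ nor any $C_k$. Then $ng+s\le N$.

Each rank from $1$ to $q-2$ therefore has at most $w$ completed trials. Ranks $q-1$ and $q$ together have at most $\lfloor(N-s+1)/g\rfloor$. Summing gives $K_q$. ∎

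### B.3 Regret in One Round

**Lemma 2.** On $\mathcal E$, every round satisfies $V(\mathcal M_t)-\langle\mu,p_t\rangle\le8\epsilon_{\ell_t}$.

*Proof.* The claim is trivial if $\ell_t=0$. Otherwise the warm-up is over and no model is waiting, so the admitted set is $\mathcal M_t$. Write $\ell=\ell_t$ and $\epsilon=\epsilon_\ell$. Let $\theta$ be the largest number such that the admitted models with mean at least $\theta$ have capacity at least $1$. Call this set of models $O$.

*Step 1: candidates are nearly as good as $\theta$.* When a model is eliminated, a set of capacity at least $1$ has strictly larger means. Since $\theta$ never decreases over time, all models in $O$ are candidates.

All candidates have radius at most $\epsilon$. A candidate $m$ with $\mu_m<\theta-4\epsilon$ would satisfy $\mu_m^U<\theta-2\epsilon\le\mu_i^L$ for every $i\in O$, and would have been eliminated. So every candidate has mean at least $\theta-4\epsilon$.

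*Step 2: the deployed set has enough good capacity.* Define
$$H=\{m\in\mathcal M_t:\mu_m>\theta+2\epsilon\},$$
$$W=\{m\text{ deployed}:\ m\text{ has level at least }\ell,\ \mu_m\ge\theta-4\epsilon\}.$$
By Step 1, $W$ contains every deployed candidate. We claim that $H\subseteq W$ and $\alpha(W)\ge1$. Both claims are clear if all of $O$ is deployed.

Otherwise, let $o\in O$ be any undeployed model. The stage is then a trial or a large hold, and its rank is at least $\ell$. When it began, $o$ and the anchors had level at least $\ell$, and no anchor had a lower estimate than $o$. So every anchor has mean at least $\mu_o-2\epsilon$.

The anchors together with $o$ are at least $s$ models, so they have capacity at least $1$. Hence $\theta\ge\mu_o-2\epsilon$ and $o\notin H$. As $o$ was arbitrary, $H\subseteq W$.

The anchors also have mean at least $\theta-2\epsilon$, so they lie in $W$. A large hold has $s$ anchors. A running trial has $s-1$ anchors and a surviving challenger. In both cases $|W|\ge s$, so $\alpha(W)\ge1$.

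*Step 3: a good feasible mix.* The definition of $\theta$ gives $\alpha(H)<1$. Build a distribution $p$ by first filling every model of $H$ to its limit. Then give as much as possible to the probe, if there is one, and place the remainder in $W$. The probe receives at least $\beta$, so $p$ is feasible for (1).

With $h=\sum_{m\in H}\alpha_m\mu_m$, we have
$$\langle\mu,p\rangle\ge h+(1-\alpha(H))(\theta-4\epsilon),\qquad V(\mathcal M_t)\le h+(1-\alpha(H))(\theta+2\epsilon).$$
All models in $W$ have radius at most $\epsilon$. Therefore
$$\langle\mu,p_t\rangle\ge\langle\mu^L,p_t\rangle\ge\langle\mu^L,p\rangle\ge\langle\mu,p\rangle-2\epsilon\ge V(\mathcal M_t)-8\epsilon.\qquad∎$$

### B.4 Total Regret

**Proof of Theorem 1.** Lemma 1 bounds the deployments. In a round with $\ell_t=\ell<q$, the algorithm samples a model of level $\ell$ with conditional probability at least $\beta$. There are at most $Nn_{\ell+1}$ such samples in total. So the expected number of these rounds is at most $Nn_{\ell+1}/\beta$. By (2), the same bound holds for $\ell=q$.

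By Lemma 2 and (2), the regret is at most
$$\frac{8N}{\beta}\sum_{\ell=0}^qn_{\ell+1}\epsilon_\ell+T\Pr(\mathcal E^c)\le\frac{17(q+1)N\varrho\sqrt{\ln T}}{\beta}.$$
Finally, $N\varrho=N^{1-e_q}T^{e_q}$. ∎

**Proof of Theorem 2.** Use the same levels and radii for costs, giving lower bounds $c_m^L$ on the mean costs $c_m$. Redeploy in round $1$, at each release, and whenever a model's level rises. This makes at most $1+A+qN$ deployments.

Each time, maximize $\langle\mu^U,p\rangle$ over mixes on the current pool that obey the cap, the limits and $\langle c^L,p\rangle\le b$. If there is no such mix, ignore the cost constraint. Deploy the support of $p$ and route by $p$ throughout the stage.

All reward and cost bounds hold except with probability $4Nq/T^2$. When they hold, the benchmark mix is feasible for this program. Writing $\ell_t(m)$ for the level of $m$, we then have
$$\max\big\{V(\mathcal M_t)-\langle\mu,p_t\rangle,\ \langle c,p_t\rangle-b\big\}\le2\sum_mp_t(m)\,\epsilon_{\ell_t(m)}.$$
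Summed over $t$, the right side has expectation
$$2\,\mathbb E\sum_t\epsilon_{\ell_t(m_t)}\le2N\sum_{\ell=0}^q n_{\ell+1}\epsilon_\ell .$$
Apply (2) and add $4Nq/T$ for the failure event. ∎

## Appendix C: Lower Bound for Triggered Deployment

Fix a policy with at most $K$ deployments and worst-case regret $R$. Its random seed includes the randomness used to draw $m_t$ from $p_t$. All rewards below are Bernoulli.

### Step 1: Construction of the instances

Let $L\ge1$ be an integer, with $L=1$ for part (a). Define
$$\lambda=\left\lfloor\frac{(4^{-q}T/L)^{e_{q-1}}}{2A+2}\right\rfloor,\qquad\Lambda=L\lambda,\qquad\eta=\frac{4R}{\beta\Lambda}.$$
We may assume $\lambda\ge1$. Part (a) is trivial otherwise, and the hypotheses of part (b) will imply it. Our task is to bound $\eta$ from below.

Put $x_1=(2A+2)\lambda$ and
$$x_j=4^{j-1}\big\lceil x_1^{\,2-2^{1-j}}\big\rceil,\qquad t_j=Lx_j,\qquad\Delta_j=\frac1{4\sqrt{x_{j-1}}},$$
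where $\Delta_j$ is defined for $j\ge2$. Since $x_j/\sqrt{x_{j-1}}\ge2^jx_1/\sqrt2$ and $2-2^{1-q}=1/e_{q-1}$, we have
$$t_j\ge4t_{j-1},\qquad t_j\Delta_j\ge\Lambda\quad(2\le j\le q),\qquad2t_q\le T.\tag{3}$$

For $0\le i\le A$, *block* $i$ consists of the rounds in $(2i\Lambda,\,2(i+1)\Lambda]$. The blocks partition the first $t_1$ rounds. The $i$th late model is released at the start of block $i$. For $2\le j\le q$, *window* $j$ is $(t_{j-1},t_j]$.

All our instances share these release dates, so the first deployment has the same law in all of them. Some set $D^\star$ is chosen first with probability at least $2^{-N}$. It has at least $s$ members, since it must carry the traffic.

Let $a=s$ if $q=1$, and $a=s-1$ if $q\ge2$. Fix $B\subseteq D^\star$ with $|B|=a$. In the *base instance* $\nu$, the models in $B$ have mean $3/4$ and all others have mean $1/2$.

**Lemma 3 (Change of measure).** Let $G$ be disjoint from $B$. Obtain $\nu'$ from $\nu$ by shifting the means in $G$ by $\Delta_j$ or by $-\Delta_j$. Suppose an event $E$ is determined by the seed, the reward sequences outside $G$, and the first $2x_{j-1}$ rewards of each model in $G$. Then
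$$\Pr\nolimits_\nu(E)^2\le2^{|G|}\Pr\nolimits_{\nu'}(E).$$

*Proof.* Recall that $\Delta_j\le1/4$. For one shifted reward, the likelihood ratio of $\nu$ to $\nu'$ has second moment
$$\frac1{1-4\Delta_j^2}\le1+\frac{16}3\Delta_j^2$$
under $\nu'$. For $2x_{j-1}$ rewards, the second moment is at most $e^{2/3}<2$. Multiply over $G$ and apply Cauchy–Schwarz. ∎

### Step 2: What low regret forces

Define the following events.

- $F$: in at least $\Lambda$ rounds, some member of $B$ is not deployed.
- $E_{m,1}$, for each model $m$: it is not deployed in any of its first $\Lambda$ available rounds.
- $E_{m,j}$, for $m\notin B$ and $2\le j\le q$: it is deployed in at most $2x_{j-1}$ of the first $t_j$ rounds.

**Lemma 4.** Under $\nu$, the events $F$ and $E_{m,1}$ each have probability at most $\eta$. Each $E_{m,j}$ with $j\ge2$ has probability at most $\sqrt{2\eta}$.

*Proof.* Per-round regret is nonnegative, so Markov's inequality applies to its sum.

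A round that omits a member of $B$ has regret at least $\beta/4$. This bounds $\Pr_\nu(F)$.

The event $E_{m,1}$ does not depend on the rewards of $m$, so its probability is unchanged if we set $\mu_m=1$. In that instance, each of the $\Lambda$ rounds has regret at least $\alpha/4\ge\beta/4$. This bounds $\Pr_\nu(E_{m,1})$.

For $j\ge2$, let $\nu'$ raise $\mu_m$ to $1/2+\Delta_j$. On $E_{m,j}$, the model is available but undeployed in at least $t_j-t_1-2x_{j-1}\ge t_j/4$ rounds. Under $\nu'$, each such round has regret at least $\beta\Delta_j$. By (3), $\Pr_{\nu'}(E_{m,j})\le\eta$.

We can decide $E_{m,j}$ by running the policy through round $t_j$, stopping early if $m$ is about to spend a $(2x_{j-1}+1)$th round deployed. This reads at most $2x_{j-1}$ rewards of $m$, so Lemma 3 applies. ∎

### Step 3: Counting deployments for part (a)

Take $L=1$ and suppose, for a contradiction, that $\eta<2^{-8N}/q^2$. Let $\mathcal G$ be the event that the first deployment is $D^\star$ and none of the events of Step 2 occurs. Then
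$$\Pr\nolimits_\nu(\mathcal G)\ge2^{-N}-(1+Nq)\sqrt{2\eta}\ge2^{-N-1}.$$
We count deployments on $\mathcal G$. Since $F$ fails, the second half of each block contains a round in which all of $B$ is deployed.

*Block $0$.* Let $D_1,\dots,D_k$ be the sets deployed up to such a round. They cover the initial pool, and both $D_1$ and $D_k$ contain $B$. If $N_0>M$, then $k\ge2$ and
$$N_0\le(k-1)M+(M-a).$$
So $k\ge1+u(M-a)$. This also holds trivially when $N_0\le M$.

*Blocks $1,\dots,A$.* The new model is deployed in the first half of its block, which takes a new deployment. If $a=M$, that deployment omits a member of $B$, so a second one occurs in the same block.

For $q=1$, we have $M-a=g-1$, and $a=M$ exactly when $g=1$. We have then counted $K_1$ deployments, a contradiction. Assume from now on that $q\ge2$, so that $M-a=g$.

*Windows $2,\dots,q$.* Each model outside $B$ is deployed in more than $t_{j-1}\ge\Lambda$ rounds of window $j$. In at least one of these, all of $B$ is deployed too. A deployed set containing $B$ has at most $g$ other members. Hence the window meets at least
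$$\lceil(N-s+1)/g\rceil=w+1$$
stages containing $B$. At least $w$ of them begin inside the window.

In total, there are at least $1+u(g)+A+(q-1)w$ deployments by round $t_q$. If $g$ does not divide $N-s+1$, this number is $K_q$, a contradiction.

### Step 4: The last deployment

It remains to treat $N-s+1=(w+1)g$. The count above is then $K_q-1$. So $K=K_q-1$, and every count in Step 3 is tight on $\mathcal G$.

Exactly $w+1$ stages therefore meet window $q$. They all contain $B$, and they partition the other models into groups of size $g$. The last of these stages is the $K$th, and its group was not deployed earlier in the window.

For a set $G$ of $g$ models outside $B$, let $H_G$ be the event that

- the $K$th deployment occurs by round $t_q$ and equals $B\cup G$; and
- no member of $G$ has been sampled more than $x_{q-1}$ times before it.

These events cover $\mathcal G$, so some $G$ has $\Pr_\nu(H_G)\ge2^{-2N-1}$.

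Let $\nu'$ lower the means in $G$ to $1/2-\Delta_q$. Deciding $H_G$ requires at most $x_{q-1}$ rewards of each member of $G$. Lemma 3 gives $\Pr_{\nu'}(H_G)\ge2^{-5N-2}$.

On $H_G$, the policy cannot redeploy. Since $N>M$, a model of mean $1/2$ lies outside $B\cup G$. Under $\nu'$, every round after $t_q$ therefore has regret at least $\beta\Delta_q$. By (3),
$$R\ge2^{-5N-2}\,\beta\Delta_q(T-t_q)\ge2^{-5N-2}\beta\Lambda.$$
Thus $\eta\ge2^{-5N}$, again a contradiction. We conclude that $\eta\ge2^{-8N}/q^2$, which is Theorem 3(a). ∎

### Step 5: Large pools

For part (b), take $L=\lfloor\delta N/(4qM)\rfloor$. For large $N$, we have $1\le L\le N$, and $T\ge4^{q+1}N$ gives $\lambda\ge1$. Let $Z_j$ be the number of models $m$ for which $E_{m,j}$ occurs. Work under $\nu$, on the complement of $F$.

Block $0$ contains at least $(N-Z_1)/M$ deployments.

Fix $j\ge2$. Consider a model $m\notin B$ for which $E_{m,j}$ fails, but which is never deployed together with all of $B$ in window $j$. It is deployed in more than $2x_{j-1}$ rounds that either precede the window or omit a member of $B$. There are at most $t_{j-1}+\Lambda\le2Lx_{j-1}$ such rounds, each with at most $M$ deployed models. So there are at most $ML$ such models.

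The number of deployments inside window $j$ is therefore at least
$$\frac{N-s+1-ML-Z_j}{g}-1\ \ge\ \frac Ng-s-ML-Z_j.$$
When $A=0$, we have $K_q\le N/M+(q-1)N/g+2$. Summing the counts and using $K\le K_q-\delta N$ gives, for large $N$,
$$\sum_{j=1}^qZ_j\ \ge\ \delta N-2-q(ML+s)\ \ge\ \delta N/2.$$

If $\eta\le1/2$, then $F$ fails with probability at least $1/2$, and Lemma 4 yields
$$\delta N/4\le\mathbb E_\nu\sum_jZ_j\le Nq\sqrt{2\eta}.$$
So $\eta\ge\delta^2/(32q^2)$ in all cases. Since $\Lambda=L\lambda=\Omega(N^{1-e_{q-1}}T^{e_{q-1}})$, Theorem 3(b) follows. ∎

### Step 6: Proof of Corollary 2

For the upper bounds, take $q=\lceil\log_2\ln T\rceil$. Since $e_q\le1/2+2^{-q-1}$, we have $T^{e_q}=O(\sqrt T)$. Theorems 1 and 2 give regret $O(\sqrt{T\ln T}\,\ln\ln T)$. They use $wq+O(1)$ and $Nq+O(1)$ deployments, respectively.

For the lower bound in (a), take $q=\lfloor\log_2\ln T-2\log_2\ln\ln T\rfloor$. Since $e_{q-1}\ge1/2+2^{-q-1}$,
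$$T^{e_{q-1}}\ge\sqrt T\,\exp\big((\ln\ln T)^2/2\big),\qquad 4^q\le(\ln T)^2.$$
By Theorem 3(a), fewer than $K_q=(w+o(1))\log_2\ln T$ deployments force regret above $\sqrt T\,(\ln T)^C$, for every fixed $C$ and all large $T$.

For the lower bound in (b), apply this with $\alpha=1/M$ and every cost equal to $b$. Then $s=M$, $g=1$ and $w=N-M$. ∎
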